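# Sampled-data control of the heat equation: the trade-off between sensing and actuation, and optimal sharing of one channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1D heat equation with Dirichlet actuation and point measurement can be stabilized under independent samplings of its output and input. We ask how the two samplings should be traded against each other. For noise-free samples at an irrational point, a piecewise affine hold, and any known schedule with gaps bounded above and below, we find the best achievable decay up to a factor $e^{o(t^3)}$. If the mean periods are $\tau_y$ and $\tau_u$, the optimal decay is $\exp(-\kappa t^3+o(t^3))$ with $\kappa=\pi^2/(3(\tau_y+\tau_u)^2)$, as long as a Diophantine index of the sensor is at most $\frac{2\pi^2}{3}(\tau_y+\tau_u)$. Above this threshold, $\tau_y$ is multiplied by an explicit factor. We then let the sensor and the actuator compete for the slots of one channel. For almost every sensor position, no protocol, even a state-dependent one, has a larger decay exponent than strict alternation. If only the state at a known distant deadline matters, the optimal allocation solves a two-point boundary value problem, and it multiplies the exponent by a constant between 2.19 and 2.27.

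## I. Introduction

A digital controller for a PDE spends its communication on two tasks: reading the sensor and updating the actuator. For parabolic systems, boundary feedback was shown in [1] to survive sufficiently fast sampling. Gains that depend on the period were constructed in [2], [3]. In particular, [3] achieves any exponential rate at any period by in-domain output feedback. Multi-rate and event-triggered designs were given in [4], [5]. These works provide sufficient conditions for exponential decay, but not the best decay that given samplings allow.

Katz and Fridman [6] (see also [7]) stabilized the 1D heat equation with Dirichlet actuation, a point sensor and a generalized hold, under independent samplings of the output and the input. Their LMIs show numerically that one sampling can be relaxed at the expense of the other. This leaves open which trade-off belongs to the plant and which to the Lyapunov functional. For ODEs, sharing a network by Round-Robin or state-dependent protocols is a classical subject [8], [9]. To our knowledge, neither the true trade-off nor an optimal protocol has been determined for the heat equation.

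This paper determines both for the plant and the hold of [6], with an irrational sensor position. Theorem 1 gives the optimal decay for any schedule whose gaps are bounded above and below. One linear controller attains it at all times, and no measurable controller improves on it. Theorem 2 evaluates the optimum when mean periods exist, and locates the exact threshold at which the arithmetic of the sensor starts to matter. Theorem 3 solves the problem of sharing one slotted channel, with and without a deadline. Its lower bounds cover protocols that see the whole state, and they are attained for almost every sensor position.

Our designs need an exact model, noise-free samples, and hold instants known in advance. In contrast, the controller of [6] works for all sampling sequences within its bounds. The lower bounds apply to that controller as well.

We use the moment method [10] and the recovery of modes from time samples at one point [11], [12]. Cutting the time axis at an instant that separates past measurements from future controls is the idea behind Arveson's distance formula [13]. The scaling in Lemma 1 is an explicit instance of the assignment scaling of [14].

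### A. Notations and mathematical preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. For $f\in H^1(0,1)$ with $f(1)=0$, let $\|f\|_V=\|f'\|$. This norm is equivalent to the $H^1$ norm and dominates $\max|f|$. Let $\phi_n=\sqrt2\sin(n\pi x)$, $\lambda_n=\pi^2n^2$, $r_+=\max(r,0)$ and $\langle T\rangle=1+T$.

The next lemma solves all the interpolation problems that we meet. Let $I$ be $\{1,\dots,m\}$ or $\mathbb N$. Let $\Gamma\ge1$ and $g_{pk}\in[\Gamma^{-1},\Gamma]$. Let $0<\mu_1<\mu_2<\cdots$ and $0\le\sigma_1<\sigma_2<\cdots$ be indexed by $I$, with $\sigma_k\to\infty$ if $I=\mathbb N$, and assume
$$(\mu_{k+1}-\mu_k)(\sigma_{k+1}-\sigma_k)\ge\Lambda:=2\ln(1+4\Gamma^2).\tag{1}$$
Let $\Phi$ be the convex function that vanishes on $[0,\sigma_1]$ and has slope $(\mu_k+\mu_{k+1})/2$ on $(\sigma_k,\sigma_{k+1})$. For finite $I$, give it slope $\mu_m$ beyond $\sigma_m$. Put
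$$\Phi_n(\sigma)=\int_0^\sigma\max(\Phi',\mu_n),\qquad R(\mu)=\int_0^{\sigma_m}(\Phi'-\mu)_+ ,$$
the latter for finite $I$.

**Lemma 1.** (a) For each $n\in I$ there are numbers $x_k$ such that, with absolutely convergent sums,
$$\sum_kg_{pk}e^{\mu_p\sigma_k}x_k=\delta_{pn}\quad(p\in I),\qquad |x_k|\le2\Gamma e^{-\Phi_n(\sigma_k)}.$$

(b) Let $I$ be finite, $\mu_0\ge0$ and $g_{0k}\in[0,\Gamma]$. There are numbers $\eta_p$ such that
$$g_{0k}e^{\mu_0\sigma_k}+\sum_p\eta_pg_{pk}e^{\mu_p\sigma_k}=0\quad(k\in I),\qquad|\eta_p|e^{(\mu_p-\mu_0)\sigma_m}\le2\Gamma^2e^{R(\mu_0)-R(\mu_p)}.$$
If $\mu_0\le\mu_1$, then also $|\eta_p|\le2\Gamma^2e^{-(\mu_p-\mu_0)\sigma_1}$.

*Proof.* Let $\xi(\mu)$ be the maximum of $\mu\sigma-\Phi(\sigma)$ over $[0,\sup_k\sigma_k]$. For $\mu=\mu_p$ it is attained at $\sigma_p$. By (1), each step from $\sigma_p$ towards $\sigma_k$ lowers $\mu_p\sigma-\Phi(\sigma)$ by at least $\Lambda/2$. Hence the matrix
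$$\mathsf K_{pk}=g_{pk}e^{\mu_p\sigma_k-\xi(\mu_p)-\Phi(\sigma_k)}$$
satisfies $\mathsf K_{pp}\ge\Gamma^{-1}$ and $\mathsf K_{pk}\le\Gamma e^{-\Lambda|p-k|/2}$. Its off-diagonal row and column sums are at most $1/(2\Gamma)$. So $\mathsf K$ and $\mathsf K^T$ have inverses of norm at most $2\Gamma$ on $\ell^\infty(I)$.

For (a), take $x_k=e^{-\xi(\mu_n)-\Phi(\sigma_k)}(\mathsf K^{-1}e_n)_k$ and use $\xi(\mu_n)+\Phi(\sigma_k)\ge\Phi_n(\sigma_k)$.

For (b), solve $\sum_p\eta_pe^{\xi(\mu_p)}\mathsf K_{pk}=-g_{0k}e^{\mu_0\sigma_k-\Phi(\sigma_k)}$. This gives $|\eta_p|\le2\Gamma^2e^{\xi(\mu_0)-\xi(\mu_p)}$. The first bound follows from $\xi(\mu)=\mu\sigma_m-\Phi(\sigma_m)+R(\mu)$. The second follows from $\xi(\mu_0)=\mu_0\sigma_1$ and $\xi(\mu_p)\ge\mu_p\sigma_1$. ∎

## II. Control of the heat equation under two independent samplings

For $a\in\mathbb R$, consider
$$z_t=z_{xx}+az,\qquad z(0,t)=u(t),\quad z(1,t)=0,\quad z(\cdot,0)=z_0\in H_0^1(0,1).\tag{2}$$
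A *schedule* consists of measurement instants $0=s_0<s_1<\cdots$ and hold instants $0=t_0<t_1<\cdots$. The measurements and the generalized hold are
$$y_k=z(x_*,s_k),\qquad \dot u(t)=v_j\ \text{ on }[t_j,t_{j+1}),\qquad u(0)=0 .$$
A *controller* chooses each $v_j$ as a Borel function of the $y_k$ with $s_k\le t_j$. These functions may depend on the schedule. We write $z(T)$ for $z(\cdot,T)$, and
$$\mathcal G(T)=\sup\{\|z(T)\|_V:\|z_0\|_V\le1\}.$$

**Assumption 1.** The point $x_*\in(0,1)$ is irrational.

**Assumption 2.** All gaps $s_{k+1}-s_k$ and $t_{j+1}-t_j$ lie in $[h,\bar h]$, where $h>0$.

Put
$$c_n=\phi_n(x_*),\qquad \ell_n=-\ln|\sin(n\pi x_*)|,\qquad\beta=\limsup_{n\to\infty}\ell_n/n^3\in[0,\infty].$$
We have $\beta=0$ for every irrational that is not a Liouville number, hence for almost every $x_*$.

The lower bounds will hold for typical initial states. Let $\mathbb P$ be the law of $z_0=\sum_p\lambda_p^{-1}G_p\phi_p$, with independent standard Gaussians $G_p$. Since $\mathbb E\|z_0\|_V^2=1/6$, we have $\mathbb P\{\|z_0\|_V\le1\}\ge5/6$.

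Let $N_y(t,\theta)=\#\{k:t<s_k\le\theta\}$ and $N_u(\theta,t)=\#\{j:\theta<t_j\le t\}$. Define
$$A_n(\theta)=\pi^2\int_0^\theta\big(N_y(t,\theta)^2-n^2\big)_+dt,\qquad B_n(\theta,T)=\pi^2\int_\theta^T\big(N_u(\theta,t)^2-n^2\big)_+dt,$$
$$E(T)=\inf_{n\ge1,\ 0\le\theta\le T}\Big\{\lambda_nT+\big(A_n(\theta)-\ell_n\big)_++B_n(\theta,T)\Big\}.\tag{3}$$
Here $(A_n-\ell_n)_+$ measures how small mode $n$ must be to hide from the samples up to time $\theta$. The term $B_n$ measures what the updates after $\theta$ can do to that mode.

Constants $C$ and $O(\cdot)$ depend only on $a,h,\bar h$. All counts on $[0,T]$ are at most $1+T/h$. This has the following consequences, which we use freely.

- The infimum in (3) can be restricted to $n\le2+T/h$.
- Changing the counts by at most $d=O(\langle T\rangle)$ changes $A_n$ and $B_n$ by $O(d\langle T\rangle^2)$, uniformly in $n$.
- Moving $\theta$ or $T$ by $O(1)$ changes $A_n$, $B_n$ and $E$ by $O(\langle T\rangle^2)$.

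Also, $D_n:=\lambda_nT+A_n+B_n$ is the integral over $[0,T]$ of $\pi^2\max(n,N)^2$, where $N$ is the relevant count. So $D_n$ is nondecreasing in $n$, and the expression in braces in (3) lies between $D_n-\ell_n$ and $D_n$.

Set $\tilde z=e^{-at}z$, $\tilde u=e^{-at}u$ and, as in [6], $\tilde w=\tilde z-(1-x)\tilde u$. The Fourier coefficients satisfy
$$\tilde z_p(T)=e^{-\lambda_pT}\Big[z_{0,p}+\sqrt{2\lambda_p}\int_0^Te^{\lambda_pt}\tilde u\,dt\Big],\tag{4}$$
$$\tilde w_p(T)=\tilde z_p(T)-\sqrt{2/\lambda_p}\,\tilde u(T)=e^{-\lambda_pT}\Big[z_{0,p}-\sqrt{2/\lambda_p}\int_0^Te^{\lambda_pt}\dot{\tilde u}\,dt\Big].\tag{5}$$
Moreover, $\|\tilde z\|_V^2=\tilde u^2+\sum_p\lambda_p\tilde w_p^2$. These formulas define a solution that is continuous in $H^1$.

Let $\chi_j$ be the hat function supported on $[t_j,t_{j+2}]$ with $\chi_j(t_{j+1})=1$, and let $\psi_j=e^{-a(t-t_{j+2})}\chi_j$. Then $\tilde u=\sum_jX_j\psi_j$, and choosing $v_j$ at time $t_j$ amounts to choosing $X_j$. We have $\chi_j(t_{j+2}-r)\le r/h$ for $r\ge0$, and $\chi_j(t_{j+2}-r)\ge r/\bar h$ for $0\le r\le h$. Therefore
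$$\int e^{\lambda_pt}\psi_j\,dt=\lambda_p^{-2}g_{pj}e^{\lambda_pt_{j+2}},\qquad\Gamma^{-1}\le g_{pj}\le\Gamma,\tag{6}$$
for some $\Gamma=\Gamma(a,h,\bar h)\ge1$, which we now fix.

To apply Lemma 1 with $\mu_p=\lambda_p$, we *thin* the nodes. Fix an integer $r_0$ with $\pi^2r_0h\ge\Lambda$. From an increasing list with gaps at least $h$, keep the entries numbered $r_0,2r_0,\dots,r_0^2,r_0^2+1,r_0^2+2,\dots$. Then (1) holds, and fewer than $r_0^2$ entries are lost. If $\nu$ retained nodes lie below $\sigma$, then $\pi^2\nu^2\le\Phi'(\sigma)\le\pi^2(\nu+1)^2$.

We first construct an observer. Subtracting the known response to $u$ from $y_k$ gives $\tilde y(s_k)$, where
$$\tilde y(t)=\sum_pc_pz_{0,p}e^{-\lambda_pt}.$$

**Lemma 2.** There are linear functions $\hat z_{n,k}$ of $\tilde y(s_0),\dots,\tilde y(s_k)$, equal to zero for $n>k+1$, such that
$$|\hat z_{n,k}-z_{0,n}|\le e^{-(A_n(s_k)-\ell_n)_++C\langle s_k\rangle^2}\|z_0\|_V .$$

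*Proof.* Let $\theta=s_k$. Thin the nodes $\theta-s_i$, $i\le k$, to obtain $\sigma_1<\dots<\sigma_m$. If $n>m$, then $A_n(\theta)=O(\langle\theta\rangle^2)$. In this case, and also when $A_n(\theta)\le\ell_n$, take $\hat z_{n,k}=0$.

Otherwise take $x_i$ from Lemma 1(a) with $g\equiv1$, and put $\hat z_{n,k}=c_n^{-1}e^{\lambda_n\theta}\sum_ix_i\tilde y(\theta-\sigma_i)$. Then
$$\hat z_{n,k}-z_{0,n}=c_n^{-1}e^{\lambda_n\theta}\sum_{p>m}c_pz_{0,p}\sum_ix_ie^{-\lambda_p(\theta-\sigma_i)}.$$
Since $\Phi_n'\le\lambda_m$, each term of the inner sum has modulus at most $2\Gamma e^{-\Phi_n(\theta)}$. We conclude by using $\sum_p|c_pz_{0,p}|\le\|z_0\|_V$ and $\Phi_n(\theta)\ge\lambda_n\theta+A_n(\theta)-C\langle\theta\rangle^2$. ∎

Next we steer a single mode, by one input that is good at all later times.

**Lemma 3.** Let $\theta\ge0$ and $n\le1+\theta/h$. There is an input $\tilde u^{n,\theta}$, spanned by the $\psi_j$ with $t_j\ge\theta$, whose solution $\tilde z^{n,\theta}$ from $z_0=\phi_n$ satisfies
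$$\|\tilde z^{n,\theta}(T)\|_V\le e^{-\lambda_nT-B_n(\theta,T)+C\langle T\rangle^2}\qquad\text{for all }T\ge\theta .$$

*Proof.* Thin the nodes $t_{j+2}-\theta$, $t_j\ge\theta$, to obtain $\sigma_k=t_{j_k+2}-\theta$. Take $x_k$ from Lemma 1(a) with the weights (6), and set
$$\tilde u=-2^{-1/2}\lambda_n^{3/2}e^{-\lambda_n\theta}\sum_kx_k\psi_{j_k}.$$
By (6),
$$\delta_{pn}+\sqrt{2\lambda_p}\int_0^\infty e^{\lambda_pt}\tilde u\,dt=0\qquad\text{for all }p.\tag{7}$$
Let $F(t)=\lambda_nt$ for $t\le\theta$, and $F(t)=\lambda_n\theta+\Phi_n(t-\theta)$ for $t\ge\theta$. This function is convex and increasing. At most two hats overlap, so
$$|\tilde u(t)|+|\dot{\tilde u}(t)|\le C\lambda_n^2e^{-F(t)}.$$
Fix $T\ge\theta$ and let $L=F'(T+)$. Then $\lambda_n\le L\le C\langle T\rangle^2$, and $F(t)\ge F(T)+L(t-T)$ for all $t\ge0$.

If $\lambda_p\le L-1$, then (4) and (7) give
$$|\tilde z_p(T)|=\sqrt{2\lambda_p}\,\Big|\int_T^\infty e^{\lambda_p(t-T)}\tilde u\,dt\Big|\le C\lambda_n^2\sqrt{\lambda_p}\,e^{-F(T)} .$$
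By the first equality in (5), the same bound holds for $\tilde w_p(T)$.

If $\lambda_p>L-1$, then (5) gives
$$|\tilde w_p(T)|\le\delta_{pn}e^{-\lambda_nT}+C\lambda_n^2\lambda_p^{-1/2}e^{-F(T)}\int_0^Te^{-(\lambda_p-L)r}dr .$$
If $n$ is in this range, then $F(T)\le(\lambda_n+1)T$, so the first term is at most $e^{T-F(T)}$. The integral is at most $Te^T$, and at most $2/\lambda_p$ when $\lambda_p\ge2L$.

Only $O(\langle T\rangle)$ indices have $\lambda_p<2L$. Summing over $p$ gives $\|\tilde z(T)\|_V\le e^{C\langle T\rangle-F(T)}$. Finally, $F(T)\ge\lambda_nT+B_n(\theta,T)-C\langle T\rangle^2$. ∎

The controller launches one such input for every correction of the observer:
$$\tilde u=\sum_{k\ge0}\ \sum_{n\le k+1}d_{n,k}\,\tilde u^{n,s_k},\qquad d_{n,k}=\hat z_{n,k}-\hat z_{n,k-1},\qquad\hat z_{n,-1}=0.\tag{8}$$
The coefficient $X_j$ involves only the finitely many $k$ with $s_k\le t_j$. The value $\tilde y(s_k)$ requires only $y_k$ and the $X_j$ with $t_j<s_k$. Thus (8) is a well-defined linear controller. We now show that it is optimal.

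**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) The controller (8) satisfies $\mathcal G(T)\le e^{-E(T)+C\langle T\rangle^2}$ for all $T\ge0$.

(ii) For every $\varepsilon>0$ there is $T_0=T_0(\varepsilon,a,h,\bar h,x_*)$ such that, for every schedule, every controller and every hold instant $T\ge T_0$,
$$\mathbb P\big\{\|z(T)\|_V\le e^{-E(T)-\varepsilon T^3}\big\}\le e^{-T^2}.\tag{9}$$
Consequently $\ln\mathcal G(t_j)\ge-E(t_j)-o(t_j^3)$, and $\ln\|z(t_j)\|_V\ge-E(t_j)-o(t_j^3)$ for $\mathbb P$-almost every $z_0$.

*Proof of (i).* Let $\|z_0\|_V\le1$ and $s_{\bar k}\le T<s_{\bar k+1}$. By linearity,
$$\tilde z(T)=\sum_{k\le\bar k}\sum_{n\le k+1}d_{n,k}\tilde z^{n,s_k}(T)+\sum_{n\ge1}e^{-\lambda_nT}(z_{0,n}-\hat z_{n,\bar k})\phi_n .$$
Lemma 2 gives $|d_{n,k}|\le e^{-(A_n(s_k)-\ell_n)_++C\langle T\rangle^2}$. By Lemma 3 and (3), each of the $O(\langle T\rangle^2)$ terms of the first sum has norm at most $e^{-E(T)+C\langle T\rangle^2}$. The same holds for the terms $n\le\bar k+1$ of the second sum, by (3) with $\theta=T$. The remaining terms have total norm at most $e^{-\lambda_{\bar k+2}T}$. This is at most $e^{-E(T)}$, because $A_{\bar k+2}(T)=0$.

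*Proof of (ii).* All $o(\cdot)$ terms below are uniform in the schedule. Let $T=t_\nu$. Choose $n\le2+T/h$ and $\theta$ that attain (3) to within $1$. If $D_n-\ell_n>D_1-\varepsilon T^3/2$, replace $n$ by $1$. We then have
$$\lambda_nT+(A_n-\ell_n)_++B_n\le E(T)+1+\varepsilon T^3/2,\tag{10}$$
and either $n=1$ or $D_n-\ell_n\le D_1-\varepsilon T^3/2$.

Let $p_1<p_2<\cdots$ be the integers $p\ge T^{2/3}$ with $p\ne n$ and $\ell_p\le T$. By equidistribution of $px_*$ modulo $1$, we have $p_k=k+o(T)$ uniformly for $k\le2+T/h$. For large $T$, the exponents $\mu_k=\lambda_{p_k}$ satisfy (1) for any nodes with gaps at least $h$. We apply Lemma 1(b) twice with these exponents and $\mu_0=\lambda_n$, indexing the coefficients by the modes $p$.

First, use all nodes $\theta-s_k\ge0$ and $g\equiv1$. The largest node is $\theta$, and $R(\lambda_p)=A_p+o(T^3)$ uniformly in $p$. With the resulting coefficients $\eta_p$, put
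$$f=\phi_n+\sum_pf_p\phi_p,\qquad f_p=\frac{c_n}{c_p}\eta_pe^{(\lambda_p-\lambda_n)\theta}.$$
The uncontrolled output from $f$ vanishes at every $s_k\le\theta$, and
$$|f_p|\le e^{A_n-\ell_n-A_p+o(T^3)}.\tag{11}$$

Second, use the nodes $t_{j+2}-\theta$ with $t_j>\theta$ and $j\le\nu-2$, and the weights (6). These nodes are at least $2h$, the largest is $T-\theta$, and $R(\lambda_p)=B_p+o(T^3)$. With the resulting coefficients $\eta'_p$, put
$$\zeta=\phi_n+\sum_p\zeta_p\phi_p,\qquad\zeta_p=(\lambda_p/\lambda_n)^{3/2}\eta'_pe^{(\lambda_p-\lambda_n)(T-\theta)} .$$
If there are no such nodes, take $\zeta=\phi_n$. By (4) and (6), the response at time $T$ to each of these $\psi_j$ is orthogonal to $\zeta$. Also,
$$|\zeta_p|\le e^{B_n-B_p+o(T^3)}.\tag{12}$$

The pairing of $\zeta$ with the uncontrolled solution $\tilde z(T)$ from $f$ is
$$\Pi=e^{-\lambda_nT}\Big(1+\sum_p\varrho_p\Big),\qquad\varrho_p=f_p\zeta_pe^{(\lambda_n-\lambda_p)T}=\frac{c_n}{c_p}\Big(\frac{\lambda_p}{\lambda_n}\Big)^{3/2}\eta_p\eta_p',$$
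where the sum has $O(T)$ terms. There are two cases.

- If $n=1$, the last bound in Lemma 1(b) gives $|\varrho_p|\le Ce^T\lambda_p^{3/2}e^{-2h(\lambda_p-\lambda_1)}$, where $\lambda_p\ge T^{4/3}$.
- Otherwise (11), (12) and $D_p\ge D_1$ give $|\varrho_p|\le e^{D_n-\ell_n-D_p+o(T^3)}\le e^{-\varepsilon T^3/2+o(T^3)}$.

In both cases $\Pi\ge e^{-\lambda_nT}/2$ for large $T$. Let $\|f\|_*^2=\sum_p\lambda_p^2\langle f,\phi_p\rangle^2$. From (10)–(12),
$$\frac{\Pi}{\|f\|_*\|\zeta\|}\ge e^{-E(T)-\varepsilon T^3/2-o(T^3)} .\tag{13}$$

Under $\mathbb P$ we can write $z_0=Gf/\|f\|_*+z^\perp$, where $G$ is a standard Gaussian independent of $z^\perp$. Fix $z^\perp$. By induction along the schedule, the $y_k$ with $s_k\le\theta$ and the $X_j$ with $t_j\le\theta$ do not depend on $G$.

Let $z^\circ$ be the state at time $T$ when $X_{\nu-1}$ is replaced by zero. This removes a ramp of height $|u(T)|\le\|z(T)\|_V$ from the last hold interval, so $\|z^\circ\|\le C\|z(T)\|_V$. By the construction of $\zeta$,
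$$e^{-aT}\langle z^\circ,\zeta\rangle=\text{const}+G\,\Pi/\|f\|_* .$$
The modulus of this variable is at most $e^{-T^2}\Pi/\|f\|_*$ with probability at most $e^{-T^2}$. Together with (13), this proves (9). The consequences follow from $\mathbb P\{\|z_0\|_V\le1\}\ge5/6$ and the Borel–Cantelli lemma. ∎

Suppose now that the mean periods $\tau_y=\lim s_k/k$ and $\tau_u=\lim t_j/j$ exist. For $\beta<\infty$, let $\rho\ge1$ solve $\pi^2\tau_y(\rho^3-3\rho+2)=3\beta$, and put
$$\gamma=\max\Big\{1,\sqrt{\frac{\tau_y\rho^3}{3\tau_y\rho+2\tau_u}}\Big\},\qquad\kappa=\frac{\pi^2}{3(\gamma\tau_y+\tau_u)^2}.\tag{14}$$
For $\beta=\infty$, put $\gamma=\infty$ and $\kappa=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the mean periods exist. The controller (8) satisfies $\limsup_{t\to\infty}t^{-3}\ln\mathcal G(t)\le-\kappa$. Every controller satisfies $\limsup_{t\to\infty}t^{-3}\ln\|z(t)\|_V\ge-\kappa$ for $\mathbb P$-almost every $z_0$. Moreover, $\gamma=1$ if and only if
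$$\beta\le\beta_c:=\tfrac{2\pi^2}{3}(\tau_y+\tau_u).$$

*Proof.* By Theorem 1, it suffices to show that $\liminf E(T)/T^3=\kappa$. Uniformly on $[0,T]$,
$$N_y(t,\theta)=\frac{\theta-t}{\tau_y}+o(T),\qquad N_u(\theta,t)=\frac{t-\theta}{\tau_u}+o(T).$$
Write $\theta=n\tau_ym_1$ and $T-\theta=n\tau_um_2$. Let $S=\tau_ym_1+\tau_um_2$, so that $T=nS$. Let $q(m)=\int_0^m(r^2-1)_+dr$, which equals $(m^3-3m+2)/3$ for $m\ge1$. Then
$$A_n=\pi^2\tau_yn^3q(m_1)+o(T^3),\qquad B_n=\pi^2\tau_un^3q(m_2)+o(T^3).$$
If $\beta=\infty$, take $m_2=0$ and let $\ell_n/n^3\to\infty$ along a subsequence. This gives $\liminf E/T^3\le\pi^2/S^2$ for every $S$, as required.

Let $b=\beta/\pi^2<\infty$. We have $\ell_n\le\beta n^3+o(T^3)$ for $n\le2+T/h$, and $\ell_n/n^3\to\beta$ along a subsequence. Hence
$$\liminf_{T\to\infty}\frac{E(T)}{T^3}=\pi^2\inf_{m_1,m_2}\Psi,\qquad\Psi=\frac{S+(\tau_yq(m_1)-b)_++\tau_uq(m_2)}{S^3}.$$
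Since $\tau_yq(\rho)=b$, the function $\Psi$ decreases in $m_1$ for $m_1\le\rho$. It also decreases in $m_2$ for $m_2\le1$. So we may assume $m_1\ge\rho$ and $m_2\ge1$, and then
$$3\Psi=\frac{\tau_ym_1^3+\tau_um_2^3+\Delta}{S^3},\qquad\Delta=2(\tau_y+\tau_u)-3b=3\tau_y\rho+2\tau_u-\tau_y\rho^3.$$
The two expressions for $\Delta$ show that $\gamma=1$ exactly when $\beta\le\beta_c$.

If $\Delta\ge0$, Hölder's inequality gives $3\Psi\ge(\tau_y+\tau_u)^{-2}$. This value is approached as $m_1=m_2\to\infty$.

If $\Delta<0$, then $\tau_ym_1^3+\Delta\ge\gamma\tau_y(m_1/\gamma)^3$ for $m_1\ge\rho$. Hölder's inequality with weights $\gamma\tau_y$ and $\tau_u$ gives $3\Psi\ge(\gamma\tau_y+\tau_u)^{-2}$. Equality holds at $m_1=\rho$, $m_2=\rho/\gamma\ge\sqrt3$. ∎

The memory of (8) grows with time. For exponential decay at a prescribed rate, finite memory is enough.

**Corollary 1.** Let Assumption 1 hold, with $\beta\le\beta_c$. Let $s_k=k\tau_y$ and $t_j=j\tau_u$, with $\tau_y/\tau_u$ rational. Let $M(\delta)$ be the infimum of the $M$ for which some controller gives $\|z(t)\|_V\le Me^{-\delta t}\|z_0\|_V$ for all $t$ and $z_0$. Then
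$$\ln M(\delta)\sim\frac{2(\tau_y+\tau_u)}{3\pi}\,\delta^{3/2}\qquad(\delta\to\infty).$$
The same asymptotics is attained by linear periodic controllers that store $O(\sqrt\delta)$ numbers.

*Proof.* Theorem 2, together with the choice $n=1$, $\theta=\tau_yT/(\tau_y+\tau_u)$ in (3), gives $E(T)=(\kappa+o(1))T^3$. The stated quantity equals $\max_T(\delta T-\kappa T^3)$. Theorem 1(ii), at a hold instant next to the maximizer, gives the lower bound.

For the upper bound, let $T_\delta$ be the first common multiple of the periods above $2\sqrt{\delta/\kappa}$. Run (8) on $[0,T_\delta]$, changing the last slope so that $u(T_\delta)=0$, and then restart. By (5), this change affects the state by at most $C\mathcal G(T_\delta)\|z_0\|_V$. For large $\delta$, each block therefore contracts by at least the factor $e^{-\delta T_\delta}$, and Theorem 1(i) bounds the state inside a block. Only the samples of the current block are stored. ∎

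**Remark 1.** With continuous-time in-domain state feedback, the overshoot is at most $e^{C\sqrt\delta}$ [15]. With continuous measurement at $x_*$, the minimal time for final-state observability is $\limsup\ell_n/\lambda_n$ [16], which is infinite when $\beta>0$. Sensors with $0<\beta\le\beta_c$ nevertheless give the full exponent in Theorem 2. Beyond $\beta_c$, the sensor acts exactly like a slower measurement clock.

## III. Control of the heat equation over a shared channel

We now replace the two networks by one. At each instant $ih$, $i\ge1$, the channel carries either a sample or a new slope. At time $0$ both are sent. An *allocation* is a sequence $\omega\in\{\mathrm y,\mathrm u\}^{\mathbb N}$, with no restriction on its gaps.

A *protocol* is any Borel map $z_0\mapsto\omega$. This includes fixed allocations and event-triggered rules with access to the full state. The slope sent in slot $i$ is a Borel function of $\omega_1,\dots,\omega_i$ and of the samples received so far. A fixed allocation can be built into these functions.

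Let $Y(t)$ be the length of the part of $[0,t]$ covered by the intervals $((i-1)h,ih)$ with $\omega_i=\mathrm y$. More generally, a *profile* is any nondecreasing 1-Lipschitz function $Y$ with $Y(0)=0$. With $U(t)=t-Y(t)$, define
$$J_Y(\theta,T)=\int_0^\theta\big(Y(\theta)-Y(t)\big)^2dt+\int_\theta^T\big(U(t)-U(\theta)\big)^2dt .$$

**Lemma 4.** Let Assumption 1 hold and let $\varepsilon>0$. There is $T_0=T_0(\varepsilon,a,h,x_*)$ such that, for every protocol, every controller and every $T\in h\mathbb N$ with $T\ge T_0$,
$$\mathbb P\Big\{\ln\|z(T)\|_V\le-\frac{\pi^2}{h^2}\min_\theta J_Y(\theta,T)-\varepsilon T^3\Big\}\le2^{T/h}e^{-T^2}.$$
Here $Y$ is the profile of the realized allocation.

*Proof.* Fix one of the $2^{T/h}$ words for the first $T/h$ slots, and freeze the controller's allocation argument at this word. Add $T$ and all multiples of $Kh$ to both sequences of instants, where $K$ is an integer. The resulting schedule satisfies Assumption 2 with $\bar h=Kh$. The frozen controller is a controller for it, which ignores the added samples and repeats its slope at the added hold instants.

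The counts exceed the increments of $Y/h$ and $U/h$ by at most $T/(Kh)+3$. Taking $n=1$ in (3), with $K=K(\varepsilon,h)$ large, gives
$$E(T)\le\pi^2h^{-2}\min_\theta J_Y(\theta,T)+\varepsilon T^3/2$$
for large $T$. Apply (9) with $\varepsilon/2$. On the event that the protocol produces this word, the true and frozen trajectories coincide on $[0,T]$. Summing over the words completes the proof. ∎

It remains to maximize $\min_\theta J_Y$. By scaling we may take $T=1$, and we write $J_Y(\theta)$. Let $\alpha=Y'$ be the sensor's share of the channel. Differentiation gives
$$J_Y'=2\alpha P-2(1-\alpha)Q,\qquad P(\theta)=\int_0^\theta t\alpha\,dt,\quad Q(\theta)=\int_\theta^1(1-t)(1-\alpha)\,dt.\tag{15}$$
So $J_Y$ is constant if
$$P'=t\alpha,\quad Q'=-(1-t)(1-\alpha),\quad\alpha=\frac{Q}{P+Q},\qquad P(0)=Q(1)=0.\tag{16}$$

**Lemma 5.** Problem (16) has a unique solution with $P,Q>0$ on $(0,1)$. Its share $\alpha_*$ decreases from $1$ to $0$. The profile $Y_*=\int\alpha_*$ is the unique maximizer of $\min_\theta J_Y(\theta)$ over all profiles. The maximum $J_*$ satisfies
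$$\frac{23}{504}\le J_*\le\frac{23}{504}+\frac{23}{15360}.\tag{17}$$

*Proof.* We start with a comparison. Given profiles $Y$ and $Y^0$, let $\theta$ minimize $Y-Y^0$ on $[0,1]$. Then
$$0\le Y(\theta)-Y(t)\le Y^0(\theta)-Y^0(t)\quad(t\le\theta),\qquad 0\le U(t)-U(\theta)\le U^0(t)-U^0(\theta)\quad(t\ge\theta).$$
Hence $J_Y(\theta)\le J_{Y^0}(\theta)$, with equality only if $Y=Y^0$. In particular,
$$\min J_Y\le\max J_{Y^0}.\tag{18}$$
A profile with constant $J$ is therefore the unique maximizer. This also gives uniqueness in (16).

For existence, solve the differential equations on $[0,\frac12]$ from $P(0)=0$, $Q(0)=q_0>0$, using $\alpha=Q_+/(P+Q_+)$. The function $P$ is nondecreasing and is positive for $t>0$. So the solution stays where the vector field is locally Lipschitz, and it depends continuously on $q_0$.

Since $(P-Q)'\ge t$ on $[0,\frac12]$, we get $P(\frac12)>Q(\frac12)$ for $q_0<1/8$. For $q_0=1$ we get $P(\frac12)\le\frac18<\frac58\le Q(\frac12)$. Thus some $q_0$ gives $P(\frac12)=Q(\frac12)>0$. As $Q$ is nonincreasing, it is then positive on $[0,\frac12]$. The reflection $P(t)=Q(1-t)$, $Q(t)=P(1-t)$ extends this to a solution of (16). Its share decreases because $P$ increases and $Q$ decreases.

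For (17), test the share $\alpha=1-3t^2+2t^3$. Then $P(t)=t^2/2-3t^4/4+2t^5/5$, $Q(t)=P(1-t)$, and
$$J_Y(0)=\int_0^1(t^3-t^4/2)^2dt=\frac{23}{504}.$$
With $r=\theta(1-\theta)$, formula (15) becomes $J_Y'=(r^2/10+r^3)\,r'$. Therefore
$$J_Y(\theta)=\frac{23}{504}+\frac{r^3}{30}+\frac{r^4}{4},\qquad 0\le r\le\tfrac14 .$$
The minimum of this function bounds $J_*$ from below. By (18), its maximum bounds $J_*$ from above. ∎

We can now describe the best use of the channel.

**Theorem 3.** Let Assumption 1 hold.

(i) *No deadline.* For every protocol and every controller, $\mathbb P$-almost every $z_0$ satisfies
$$\limsup_{t\to\infty}t^{-3}\ln\|z(t)\|_V\ge-\frac{\pi^2}{48h^2}.$$
If $\beta\le8\pi^2h/3$, strict alternation with the controller (8) gives $\limsup t^{-3}\ln\mathcal G(t)\le-\pi^2/(48h^2)$.

(ii) *Known deadline.* Let $\beta=0$. For $T\in h\mathbb N$, let $\mathcal G_*(T)$ be the infimum of $\mathcal G(T)$ over all protocols and controllers. Then
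$$\lim_{T\to\infty}T^{-3}\ln\mathcal G_*(T)=-\frac{\pi^2J_*}{h^2},\qquad 2.19<48J_*<2.27 .$$
The limit is approached by linear controllers and fixed allocations whose sensor share near time $t$ approximates $\alpha_*(t/T)$.

*Proof.* (i) By Lemma 4 and the Borel–Cantelli lemma, almost surely
$$\ln\|z(T)\|_V\ge-\pi^2h^{-2}\min_\theta J_Y(\theta,T)-o(T^3),\qquad T\in h\mathbb N.$$
So it suffices to show that $\liminf T^{-3}\min_\theta J_Y(\theta,T)\le1/48$ for every profile on $[0,\infty)$. Rounding $T$ up to $h\mathbb N$ changes $J_Y$ only by $O(T^2)$.

Let $\alpha=\liminf Y(t)/t$. If $\alpha=1$, then $U(t)=o(t)$ and $J_Y(0,T)=o(T^3)$. Otherwise let $\theta\to\infty$ along a sequence with $Y(\theta)/\theta\to\alpha$, and put $T=\theta/(1-\alpha)$. Uniformly on $[0,T]$ we have $Y(t)\ge\alpha t-o(T)$. Hence
$$Y(\theta)-Y(t)\le\alpha(\theta-t)+o(T)\quad(t\le\theta),\qquad U(t)-U(\theta)\le(1-\alpha)(t-\theta)+o(T)\quad(t\ge\theta).$$
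Integration gives
$$J_Y(\theta,T)\le\tfrac13\alpha^2(1-\alpha)^2T^3+o(T^3)\le\tfrac1{48}T^3+o(T^3).$$
For strict alternation, apply Theorem 2 with $\tau_y=\tau_u=2h$.

(ii) By Lemma 5, $\min_\theta J_Y(\theta,T)\le J_*T^3$ for every allocation. Lemma 4 then gives $\ln\mathcal G_*(T)\ge-\pi^2h^{-2}J_*T^3-o(T^3)$.

For the converse, fix an integer $K\ge2$ and let
$$\alpha_K=\frac1K+\Big(1-\frac2K\Big)\alpha_*,\qquad Y^K(t)=T\int_0^{t/T}\alpha_K .$$
Give slot $i\le T/h$ to the sensor exactly when $\lfloor Y^K(ih)/h\rfloor>\lfloor Y^K((i-1)h)/h\rfloor$. After time $T$, alternate. Any $K$ consecutive slots up to $T$ contain both types, so Assumption 2 holds with $\bar h=(K+2)h$. Also,
$$|Y(t)-TY_*(t/T)|\le T/K+2h\qquad\text{on }[0,T].$$
Since $\beta=0$, we have $\max_{n\le2+T/h}\ell_n=o(T^3)$. Thus
$$E(T)\ge\inf_\theta D_1-o(T^3)\ge\pi^2h^{-2}\big(J_*-c/K\big)T^3-o(T^3),$$
where $c$ is an absolute constant. Apply Theorem 1(i), let $T\to\infty$, and then let $K\to\infty$. The numerical bounds follow from (17). ∎

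**Remark 2.** For a fixed schedule, one controller is optimal at all times, by Theorem 1. Theorem 3 shows that no allocation has this property when $\beta=0$. Knowing the deadline more than doubles the exponent, whereas letting the protocol see the state gains nothing at order $t^3$.

## IV. Numerical examples

All values below come from closed formulas and do not depend on the reaction coefficient $a$.

Table I compares allocations for a deadline $T$ and a sensor with $\beta=0$. The gain at the deadline is governed by $\exp(-\pi^2h^{-2}T^3\min J_Y)$. As before, $r=\theta(1-\theta)$.

**Table I.** Sensor shares and their exponents.

| Sensor share $\alpha(t)$ | $J_Y(\theta)$ | $\min J_Y$ |
|---|---|---|
| $1/2$ (alternation) | $(\theta^3+(1-\theta)^3)/12$ | $0.0208$ |
| $1-t$ | $1/20-r^2/6$ | $0.0396$ |
| $1$, then $0$ after $t=1/2$ | $1/24+\min(\theta,1-\theta)^3/3$ | $0.0417$ |
| $1-3t^2+2t^3$ | $23/504+r^3/30+r^4/4$ | $0.0456$ |
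| $\alpha_*$ | constant | between $0.0456$ and $0.0472$ |

The natural plan of measuring for half of the time and then acting is not optimal. The cubic share is within 3.3% of the optimum.

To illustrate the threshold in Theorem 2, let $\tau_y=\tau_u=\tau$. Every sensor with $\beta\le4\pi^2\tau/3$ gives $\kappa=\pi^2/(12\tau^2)$. For $\beta=20\pi^2\tau/3$ we find $\rho=3$ and $\gamma=\sqrt{27/11}$, so $\kappa$ falls to about 61% of that value.

## V. Conclusions

We determined the optimal decay of the 1D heat equation with Dirichlet actuation and a noise-free irrational point sensor, under two independent known samplings with gaps bounded above and below. Below an explicit arithmetic threshold, the two mean periods enter only through their sum. On a shared slotted channel, and for almost every sensor position, alternation is optimal without a deadline, while the allocation (16) is asymptotically optimal with one. The effect of measurement noise, and the optimal protocol for sensors above the threshold, remain open.

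## References

[1] I. Karafyllis and M. Krstic, "Sampled-data boundary feedback control of 1-D parabolic PDEs," *Automatica*, vol. 87, 2018.

[2] H. Liu, "Boundary sampled-data feedback stabilization for parabolic equations," arXiv:1908.03100.

[3] H. Liu, P. Lin and G. Wang, "Output feedback stabilization for heat equations with sampled-data controls," arXiv:1807.01220.

[4] P. Wang and E. Fridman, "Constructive continuous and sampled-data control of nonstandard singularly perturbed parabolic systems," arXiv:2611.30841.

[5] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069.

[6] R. Katz and E. Fridman, "Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement," arXiv:2011.07256; *European Journal of Control*, vol. 62, 2021.

[7] R. Katz and E. Fridman, "Sampled-data finite-dimensional boundary control of 1D parabolic PDEs under point measurement via a novel ISS Halanay's inequality," *Automatica*, vol. 135, 2022.

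[8] G. C. Walsh, H. Ye and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Systems Technology*, vol. 10, 2002.

[9] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[10] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[11] D. S. Gilliam and C. Martin, "Discrete observability and Dirichlet series," *Systems & Control Letters*, vol. 9, 1987.

[12] R. DeVore and E. Zuazua, "Recovery of an initial temperature from discrete sampling," *Math. Models Methods Appl. Sci.*, vol. 24, 2014.

[13] W. Arveson, "Interpolation problems in nest algebras," *J. Functional Analysis*, vol. 20, 1975.

[14] M. Olschowka and A. Neumaier, "A new pivoting strategy for Gaussian elimination," *Linear Algebra Appl.*, vol. 240, 1996.

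[15] S. Xiang, Y. Xiao and C. Zhang, "Quantitative rapid stabilization for parabolic equations via the linear quadratic theory," arXiv:2606.09063.

[16] S. Dolecki, "Observability for the one-dimensional heat equation," *Studia Math.*, vol. 48, 1973.
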